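\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{An Eigen limit for Hebbian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long Term Potentiation (LTP) is not perfectly confined to the synapse at which it is induced. It has been proposed that this crosstalk limits the information a neuron can learn, as copying errors limit the length of a genome. The evidence so far concerns particular learning rules. We prove such a limit for all rules at once, in a discrete model, and find its exact constant. The neuron has $n$ all-or-none synapses. LTP at one of them potentiates each of the others with probability about $b$, and normalization is by nonspecific decay. The rule may know the solution, watch every synapse and adapt each step to what it sees. When $b\to0$ and $nb\to\infty$, with $n$ and the learning time subexponential in $1/b$, the most that can be learned is $(\pi^2/6+o(1))/b$ nats, or about $2.37/b$ bits. Below this limit $O(1/b)$ LTP events suffice. Above it, every rule has an exponentially small chance of success. The same constant holds, over a range of densities, for fixed synapses on a dendritic tree, where $1/b$ becomes the potential-theoretic capacity of the crosstalk kernel. We also find the exact limits for graded synapses, for pure LTP at finite $nb$, and for plasticity that is never switched off.
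\end{abstract}

\section{Introduction}

Hebbian learning requires that a change computed at one synapse be made at that synapse. Experiments show that this holds only approximately: inducing LTP at one site can potentiate its neighbors, or lower their threshold for potentiation~\cite{EB,HS}. A neuron that acquires more inputs must pack them more densely, so its updates become less accurate.

R\u{a}dulescu, Cox and Adams~\cite{RCA} introduced this crosstalk into Oja's model~\cite{Oja}, and found that the learned vector drifts gradually away from the first principal component (PC1). Their study was motivated by a much broader hypothesis. In Eigen's theory~\cite{Eigen}, selection can maintain a genome only if its length is at most of the order of the reciprocal of the per-base error rate. They suggested that synaptic accuracy limits learned information in a similar way, and that neocortical circuitry exists largely to raise that limit by proofreading. Cox and Adams later put the conjecture explicitly: the information learned should be governed by the reciprocal of the error rate~\cite{CA10}.

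Subsequent work found abrupt failures of several linear and nonlinear rules~\cite{CA09,CA10,Elliott,RA,CA14}. However, the failure of a given rule does not establish a physical limit. A better rule might anticipate crosstalk, detect and repair its effects, or use a redundant code. The conjecture calls for a bound that survives all such strategies, and to our knowledge none has been proved.

Here we prove such a bound and show that it is attained. If $q=e^{-b}\approx 1-b$ is the synaptic quality, the number of alternatives that a neuron can reliably learn to distinguish is at most Euler's product
\[
\prod_{k=1}^{\infty}\frac1{1-q^k}\;\le\;\exp\Big(\frac{\pi^2}{6b}\Big),
\]
times a factor polynomial in the number of synapses and the learning time. The exponent $\pi^2/6b$ cannot be improved. Once synapses are crowded, adding more of them adds essentially nothing to what can be learned.

\section{Overview}

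The inspecific Oja rule of~\cite{RCA} is
\[
\Delta{\bf w}=\gamma\,y\,{\bf Ex}-\gamma\,y^2\,{\bf w},
\]
where ${\bf x}$ is the input, $y$ the output and ${\bf E}$ the error matrix. The first term (LTP) is addressed to particular synapses and leaks to others. The second term shrinks all weights by a common factor. We keep these two mechanisms, make them discrete, and remove all restrictions on how they are used.

The neuron has $n\ge2$ all-or-none synapses~\cite{Petersen}, each either \emph{silent} (0) or \emph{active} (1). Its state after $t$ events is $X_t\in\{0,1\}^n$, with $X_0=0$ unless stated otherwise. Crosstalk is described by positive numbers $B_{ij}$. There are two kinds of event.

\begin{itemize}
\item {\bf LTP aimed at $i$.} Synapse $i$ is set to 1. Each $j\ne i$ is independently \emph{hit} with probability $1-e^{-B_{ij}}$, and is set to 1 if hit.
\item {\bf Decay of strength $d\in[0,1]$.} Each synapse is independently hit with probability $d$, and is set to 0 if hit.
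\end{itemize}

Independent stray hits are the starting point of the discrete model in~\cite[Text S2]{RCA}. There, normalization discards all but one of the changes; here it is carried out by decay, as in Oja's rule. An update of several synapses is a sequence of events. In one statement we also allow \emph{targeted long term depression} (LTD), defined like LTP with 0 and 1 exchanged.

Let $\Theta$ be a random variable describing the environment. A \emph{learning rule} chooses each event, including its target or strength, as an arbitrary randomized function of $\Theta$ and of all previous events and hits. It stops when it likes, after at most $T$ events, leaving a final state $X$. Rules that only see input patterns, or only use local signals, are special cases.

A \emph{task} assigns to each environment a set $A_\Theta$ of acceptable states. The rule \emph{succeeds} if $X\in A_\Theta$. The information required by the task, in nats, is
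\[
H=-\ln\max_{y\in\{0,1\}^n}\PP(y\in A_\Theta).
\]
For example, if $\Theta$ is one of $M$ equally likely messages, to be recovered from $X$ by a fixed decoder, then $H=\ln M$. The \emph{capacity} $C$ is the largest $\ln M$ for which some rule and decoder succeed with probability at least $1-\varepsilon$. Our results hold for every fixed $\varepsilon\in(0,1)$.

\section{Methods}

\subsection{Error spread}

We consider two anatomical arrangements.

\medskip
1. {\bf Error-onto-all.} All connections are equivalent, and $B_{ij}=b$. This is the case regarded as most plausible in~\cite{RCA}.

\medskip
2. {\bf Fixed synapses.} The synapses sit at points $\xi_1,\dots,\xi_n$ of a fixed finite metric tree $\mathcal D$, and their empirical distribution converges to normalized length. We take $B_{ij}=a\,\chi(\xi_i,\xi_j)$, where $\chi$ is a fixed, strictly positive, symmetric Lipschitz kernel and $a$ is a small attenuation factor. In this case we define
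\begin{equation}\label{b}
b=a\,\min_{\nu}\iint \chi(\xi,\xi')\,d\nu(\xi)\,d\nu(\xi'),
\end{equation}
the minimum being over probability measures on $\mathcal D$. Thus $1/b$ is the capacity of the tree in the sense of potential theory.

\medskip
For a diffusing messenger, $\chi=e^{-\mathrm{dist}/\lambda_c}$. If the tree has total length $|\mathcal D|$, then
\begin{equation}\label{tree}
\frac1b\le\frac1a\Big(1+\frac{|\mathcal D|}{2\lambda_c}\Big),
\end{equation}
with equality for an unbranched cable. This is a standard type of calculation for the magnitude of a metric space~\cite{Leinster}. Integrating edge by edge shows that the signed measure $\omega=d\xi/2\lambda_c+\sum_v(1-\frac12\deg v)\delta_v$, where $v$ runs over the vertices, has potential 1 everywhere. Its mass is $1+|\mathcal D|/2\lambda_c$. The kernel is the covariance of an Ornstein--Uhlenbeck process on the tree, so Cauchy--Schwarz gives $1\le\omega(\mathcal D)\iint\chi\,d\nu\,d\nu$. On a cable $\omega$ is positive, and normalizing it gives equality. For a long cable we recover the estimate $b\approx2a\lambda_c/|\mathcal D|$ of~\cite{CA09}.

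\subsection{Compartments}

Both arrangements can be treated together. Divide the synapses into $m$ compartments, and write $c(i)$ for the compartment of $i$. Suppose that a symmetric $m\times m$ matrix ${\bf K}$ with positive entries and a number $\eta\ge0$ satisfy
\begin{equation}\label{comp}
K_{c(i)c(j)}\le B_{ij}\le(1+\eta)K_{c(i)c(j)}\qquad(i\ne j).
\end{equation}
Let $b_K$ be the minimum of $\nu^T{\bf K}\nu$ over probability vectors, and let $K_{\min}$ be the smallest entry of ${\bf K}$.

For error-onto-all we take $m=1$, $\eta=0$ and $b_K=b$. For fixed synapses we cut the tree into $m$ arcs of length $O(1/m)$, and let $K_{cc'}$ be the infimum of $a\chi$ on $c\times c'$. Then
\begin{equation}\label{arcs}
\eta=O(1/m),\qquad b/(1+\eta)\le b_K\le b.
\end{equation}

\subsection{The value of one update}

The calculations revolve around the convex decreasing function
\[
\psi(x)=-\ln(1-e^{-x}),\qquad \int_0^\infty\psi(x)\,dx=\sum_{k\ge1}\frac1{k^2}=\frac{\pi^2}6 .
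\]
Its role can be understood intuitively. Consider the $k$th last LTP event. Crosstalk alone would have activated its target, by the end of learning, with probability $1-e^{-kb}$. Aiming at that synapse therefore makes a given final state at most $1/(1-e^{-kb})$ times more likely, and is worth at most $\psi(kb)$ nats. Summing over $k$ gives the logarithm of Euler's product.

This argument treats the future as fixed, whereas an adaptive rule chooses later events in response to earlier accidents. Text S1 overcomes the difficulty by averaging over all possible futures, with a measure that no choice of event can increase. Text S2 constructs a rule that collects the full value of nearly every event.

\section{Results}

\subsection{The learning limit}

\begin{thm}\label{main}
Let $b\to0$, $nb\to\infty$ and $Tb\to\infty$. Assume that $b\ln(nT)\to0$ for error-onto-all, or that $b\sqrt n\,\ln(nT)\to0$ for fixed synapses. Then
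\[
C=\Big(\frac{\pi^2}{6}+o(1)\Big)\frac1b .
\]
More precisely, for each fixed $\delta\in(0,1)$:

(i) Some rule stores $(1-\delta)\pi^2/6b$ nats with success probability tending to 1, using $O(1/b)$ LTP events and no decay.

(ii) On every task with $H\ge(1+\delta)\pi^2/6b$, every rule succeeds with probability at most $\exp[-(\delta\pi^2/6-o(1))/b]$.
\end{thm}

Part (i) is proved in Text S2. Part (ii) comes from a bound valid for all parameter values, proved in Text S1.

\begin{thm}\label{finite}
Assume \eqref{comp}, and put
\[
G=e^{\eta n(1+\psi(K_{\min}))}\prod_{k\ge1}\frac1{1-e^{-kb_K}} .
\]
For every task and every rule using at most $T\ge1$ events,
\begin{equation}\label{bound}
\PP(\text{success})\le(120\,n^4T)^m\,G\,e^{-H}.
\end{equation}
If targeted LTD is also allowed, the same bound holds with $G^2$ in place of $G$.
\end{thm}

To deduce part (ii), note that $\sum_k\psi(kb_K)\le\pi^2/6b_K$, which settles error-onto-all. For fixed synapses, take $m$ of order $\sqrt n$ in \eqref{arcs}. Since $\psi(K_{\min})\le\ln(1+1/K_{\min})=O(\ln n)$, the remaining factors in \eqref{bound} have logarithm $O(\sqrt n\ln(nT))=o(1/b)$.

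The transition is an error catastrophe in learning time. For error-onto-all, $O(1/b)$ events suffice just below the limit. At $(1+\delta)$ times the limit, an even chance of success requires
\[
T\ge\frac{e^{\delta\pi^2/6b}}{240\,n^4}.
\]

\subsection{Moderate crowding}

For pure LTP we can follow the whole passage from one bit per synapse to the limit of Theorem~\ref{main}. The proof is in Text S2.

\begin{thm}\label{curve}
Consider error-onto-all with LTP events only, and any $T\ge n$. If $n\to\infty$ and $nb\to\sigma\in(0,\infty)$, then
\[
\frac Cn\to F(\sigma)=\max_{0\le\rho\le1}\int_0^\rho\ln\Big(\frac{1-s}{\rho-s}\Big)\frac{ds}{1+\sigma(1-s)} .
\]
\end{thm}

Here $\rho$ is the final fraction of active synapses. At $\sigma=0$ the integral is the binary entropy of $\rho$, so $F(0)=\ln2$. As $\sigma\to\infty$, the product $\sigma F(\sigma)$ increases to $\pi^2/6$.

\subsection{Learning that never stops}

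In the Oja model, plasticity continues indefinitely and the learned weights form a steady state. To mimic this, take error-onto-all, and let each step consist of one LTP event followed by a decay of fixed strength $d\in(0,1)$. The rule still chooses the targets freely. Crosstalk and decay alone would keep a fraction $\rho$ of the synapses active, where
\[
\rho=\frac{b'}{b'+d},\qquad b'=(1-e^{-b})(1-d).
\]

\begin{thm}\label{steady}
For every $n$, every rule and every initial state, the mutual information after $t$ steps satisfies
\[
\limsup_{t\to\infty}I(\Theta;X_t)\le\frac{\ln(1/\rho)}{d}\le\frac1{b'} .
\]
If $b,d\to0$ with $\rho$ fixed and $nb\to\infty$, some rule stores
\[
(1-o(1))\,\frac{\ln(1/\rho)}d=(1+o(1))\,\frac{\rho\ln(1/\rho)}{1-\rho}\cdot\frac1b
\]
nats in its steady state, with success probability tending to 1.
\end{thm}

The proof is in Text S3. The upper bound does not involve $n$ at all. The supremum of the constant over $\rho$ is 1, so steady plasticity lowers the limit from $\pi^2/6b$ to $1/b$.

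\subsection{Other tasks and extensions}

Crosstalk also destroys whatever was stored in excess of the limit.

\begin{cor}
Let $X_0$ depend arbitrarily on $\Theta$. If the rule performs at least $t_0$ LTP events, its success probability is at most the right side of \eqref{bound} plus $ne^{-t_0K_{\min}}$.
\end{cor}

\begin{proof}
Apply the same events and hits to a second neuron started at 0. This neuron is driven by a legitimate rule, since $\Theta$ and the hits suffice to simulate the first. The two agree once every synapse has been hit or targeted. After $t_0$ LTP events, this fails with probability at most $ne^{-t_0K_{\min}}$.
\end{proof}

We next return to the performance measure of~\cite{RCA}.

\begin{cor}
Let PC1 be uniformly distributed on the unit sphere in $\mathbb R^n$. Let $\theta$ be its angle with a vector ${\bf w}(X)$ read from the final state. Under the assumptions of Theorem~\ref{main}, the largest value of $|\cos\theta|$ attainable with probability $1-\varepsilon$, over all rules and readouts, is
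\[
(1+o(1))\,\frac{\pi}{\sqrt{3nb}} .
\]
\end{cor}

\begin{proof}
When $c\to0$ and $nc^2\to\infty$, the set $\{|\cos\theta|\ge c\}$ has spherical measure $e^{-(1+o(1))nc^2/2}$. Reaching it is therefore a task with $H\sim nc^2/2$, and Theorem~\ref{main}(ii) gives the upper bound.

Conversely, draw $M$ independent uniform directions. By the same estimate, the closest to PC1 has cosine $(1+o(1))\sqrt{2\ln M/n}$ with probability tending to 1. Its index is uniform, and can be stored by Theorem~\ref{main}(i). Some fixed choice of directions does at least as well as the average.
\end{proof}

Finally, let each synapse consist of $S$ binary units, its strength being the number of active units. LTP activates one silent unit at the target, if there is one, and hits every other unit of the neuron with probability $1-e^{-b/S}$. An empty synapse thus still receives about $b$ stray units per event. Decay acts independently on the units.

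\begin{cor}\label{graded}
For fixed $S$, under the error-onto-all assumptions of Theorem~\ref{main}, the capacity is $(\pi^2/6+o(1))S/b$, even if the decoder sees only the strengths.
\end{cor}

The upper bound is Theorem~\ref{finite} with $nS$ and $b/S$ in place of $n$ and $b$. The lower bound is in Text S2.

\section{Discussion}

\subsection{Relation to other work}

The catastrophes studied in~\cite{CA09,CA10,Elliott,RA,CA14} are bifurcations of particular rules, at error rates that depend on the input statistics. Our threshold depends on the task only through $H$, and no change of rule within the model avoids it. This is compatible with the gradual failure found in~\cite{RCA}. Continuous weights correspond to unbounded $S$, and the limit in Corollary~\ref{graded} grows with $S$.

Theories of memory with discrete synapses~\cite{Willshaw,BvR} usually assume that updates reach their targets, and give capacities proportional to the number of synapses. Work on programming noisy memory cells~\cite{Horovitz} allows feedback, but the errors occur in the cell being written. Tanabe~\cite{Tanabe} bounds the information retained under persistent noise when each bit has a bounded repair rate. In our setting each repair itself damages the other bits, and this is why capacity stops growing with $n$.

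Several of our tools are classical. Summing maximal likelihoods over final states follows Shtarkov~\cite{Shtarkov}, and averaging supermartingales follows Robbins~\cite{Robbins}. The optimal rule combines Willshaw's code~\cite{Willshaw} with the binning used for memories whose state is known to the writer~\cite{KT,GP}. Text S3 is in the spirit of hypercontractivity for Hamilton--Jacobi equations~\cite{BGL}.

\subsection{Is the model biologically realistic?}

We allow the rule far more power than a neuron has, which strengthens the upper bound. The rule attaining $\pi^2/6$ searches a large codebook and leaves most synapses active, and we do not propose it as a mechanism. However, a rule that blindly potentiates $(\ln2)/b$ synapses assigned to the message already stores $(\ln2)^2/b\approx0.48/b$ nats (Lemma~\ref{code} with $u=1$, $v\approx1/2$). All the sophistication permitted by the model thus gains a factor of only about 3.4.

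Proofreading gains much more. If a stray change requires two independent errors, as proposed in~\cite{CA10}, then $b$ becomes $b^2$ and the limit is multiplied by $1/b$.

The results have restrictions. The bound $2.37/b$ improves on one bit per synapse only when $nb>2.37$, although Theorem~\ref{curve} shows losses at smaller $nb$. For fixed synapses we require roughly $1/b\ll n\ll1/b^2$. Hidden synaptic states, which might themselves perform proofreading, are outside the model. With targeted LTD we have shown only that the constant lies between $\pi^2/6$ and $\pi^2/3$.

\section{Conclusions}

For all-or-none synapses, the analogy between Hebbian crosstalk and replication error can be made exact. A crowded neuron can learn $\pi^2/6b$ nats and no more, and attempts to exceed that amount fail abruptly. The limit belongs to the synapses and holds for every learning rule. Raising it requires different hardware, such as longer dendrites, more strength levels, or more accurate plasticity.

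\section*{Text S1 -- The upper bound}

We prove Theorem~\ref{finite}. Fix the value of $\Theta$ and a state $y$. Suppose that compartment $c$ has $n_c$ synapses, of which $k_c$ are active in $y$. We will show that every rule satisfies
\begin{equation}\label{visit}
\PP(X_t=y\text{ for some }t\le T\mid\Theta)\le G\prod_{c=1}^m\frac{58\,n^2(T+1)\ln n}{\binom{n_c}{k_c}} .
\end{equation}
Call the right side $p(y)$. It does not depend on $\Theta$, so
\[
\PP(\text{success})\le\sum_yp(y)\,\PP(y\in A_\Theta)\le e^{-H}\sum_yp(y).
\]
Now $\sum_y\prod_c\binom{n_c}{k_c}^{-1}=\prod_c(n_c+1)$. Since $(n+1)\ln n\le n^2$ and $T+1\le2T$, inequality \eqref{bound} follows.

\subsection*{Forecasts}

Consider one compartment $c$. A \emph{forecast} is a guess at the net effect of the crosstalk and decay still to come. It says that each synapse will independently be set to 1 with probability $\alpha$, set to 0 with probability $\beta$, and left alone with probability $\kappa=1-\alpha-\beta$. The resulting probability of passing from $x$ to $y$ is
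\[
h_{\alpha,\beta}(x)=\prod_{j\in c:\,y_j=1}(\alpha+\kappa x_j)\prod_{j\in c:\,y_j=0}\big(\beta+\kappa(1-x_j)\big).
\]
We keep the forecasts in $\Delta=\{\alpha,\beta>0,\ \kappa\ge1/n\}$. Those with $\kappa<1/n$ are replaced by a single point $\partial$, for which $h_\partial$ is the constant $e/\binom{n_c}{k_c}$. This replacement can only increase $h$, because the binomial theorem gives
\begin{equation}\label{forget}
h_{\alpha,\beta}(x)\le(\alpha+\kappa)^{k_c}(\beta+\kappa)^{n_c-k_c}\le(1+\kappa)^{n_c}\Big/\binom{n_c}{k_c}.
\end{equation}
For every forecast we also have $h_{\alpha,\beta}(0)=\alpha^{k_c}(1-\alpha)^{n_c-k_c}\le h_\partial$.

For $p\in[0,1]$, define maps of $\Delta\cup\{\partial\}$ by
\[
U_p(\alpha,\beta)=(\alpha+p\kappa,\ \beta),\qquad V_p(\alpha,\beta)=(\alpha,\ \beta+p\kappa).
\]
Images outside $\Delta$ are replaced by $\partial$, and $\partial$ is fixed. Put
\[
z(\alpha,\beta)=\frac{\kappa}{\alpha+\kappa},\qquad z(\partial)=0,\qquad r=\frac1{1-z}.
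\]
For $0\le t\le T$, define the measure
\[
\mu_t={\bf 1}_\Delta\frac{d\alpha\,d\beta}{\kappa}+(T-t)(\ln n)\,\delta_\partial .
\]
Its mass on $\Delta$ is $\int_{1/n}^1(1-\kappa)\,d\kappa/\kappa\le\ln n$.

\begin{lemma}\label{maps}
Let $g\in\Delta\cup\{\partial\}$.

(a) If $x'$ is obtained from $x$ by setting each synapse to 1 independently with probability $p$, then $\EE h_g(x')\le h_{U_pg}(x)$. The same holds for 0 and $V_p$.

(b) Setting one synapse to 1 multiplies $h_g$ by at most $r(g)$.

(c) $z(U_pg)\le(1-p)z(g)$ and $z(V_pg)\le z(g)$.

(d) The image of $\mu_{t+1}$ under $U_p$ or $V_p$ is at most $\mu_t$.
\end{lemma}

\begin{proof}
For (a), take expectations factor by factor, using \eqref{forget} if the image leaves $\Delta$. For (b), the largest possible ratio is $(\alpha+\kappa)/\alpha=r$. Both maps multiply $\kappa$ by $1-p$, while $U_p$ preserves $\alpha+\kappa$ and $V_p$ preserves $\alpha$. This gives (c).

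For $p<1$, both affine maps are injective with Jacobian $1-p$, so they preserve $d\alpha\,d\beta/\kappa$. For $p=1$, everything goes to $\partial$. In either case the mass sent from $\Delta$ to $\partial$ is at most $\ln n$, which proves (d).
\end{proof}

\subsection*{The gain from one event}

From now on $g=(g_1,\dots,g_m)$ contains one forecast for each compartment, and $h_g=\prod_ch_{g_c}$. To the event chosen at time $s$ we attach a map $R_s$ and a gain $\Gamma_s$.

For a decay of strength $d$, let $R_s$ act as $V_d$ in every compartment, and let $\Gamma_s=1$. For LTP aimed at a synapse $i$ in compartment $c_s$, let $R_s$ act in compartment $c$ as $U_p$ with $p=1-e^{-K_{c_sc}}$, and let
\[
\Gamma_s(g)=r(g_{c_s})\exp\Big(\eta\sum_cn_cK_{c_sc}\big(r(g_c)-1\big)\Big).
\]
Conditionally on the past and on the chosen event,
\begin{equation}\label{step}
\EE\,h_g(X_s)\le\Gamma_s(R_sg)\,h_{R_sg}(X_{s-1}).
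\end{equation}
For decay this is Lemma~\ref{maps}(a). An LTP event can be performed in three stages, with independent coins:
\begin{enumerate}
\item set $i$ to 1;
\item set each $j\ne i$ to 1 with probability $1-e^{-(B_{ij}-K_{c_sc(j)})}\le\eta K_{c_sc(j)}$;
\item set every $j$ to 1 with probability $1-e^{-K_{c_sc(j)}}$.
\end{enumerate}
Averaging over stage 3 replaces $h_g$ by at most $h_{g'}$, where $g'=R_sg$. By Lemma~\ref{maps}(b), stage 2 multiplies $h_{g'}$ on average by at most $\prod_j[1+\eta K_{c_sc(j)}(r(g'_{c(j)})-1)]$, and stage 1 multiplies it by at most $r(g'_{c_s})$. This proves \eqref{step}.

\subsection*{The total gain}

\begin{lemma}\label{gain}
For every sequence of $t$ events and every forecast $g$,
\[
\Pi_t(g):=\prod_{s=1}^t\Gamma_s(R_sR_{s+1}\cdots R_tg)\le G .
\]
\end{lemma}

\begin{proof}
In this proof $s$ and $s'$ run over the times of LTP events. Define the remaining dose in compartment $c$ by
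\[
D_c(s)=\sum_{s\le s'\le t}K_{c_{s'}c}.
\]
By Lemma~\ref{maps}(c), component $c$ of $R_s\cdots R_tg$ has $z\le e^{-D_c(s)}$. Therefore
\begin{equation}\label{two}
\ln\Pi_t(g)\le\sum_s\psi(D_{c_s}(s))+\eta\sum_cn_c\sum_s\frac{K_{c_sc}}{e^{D_c(s)}-1}.
\end{equation}

In the last inner sum, the latest event contributes at most 1. Each other term is at most the integral of $1/(e^x-1)$ over $[D_c(s)-K_{c_sc},\,D_c(s)]$. These intervals do not overlap and lie in $[K_{\min},\infty)$. Hence the second part of \eqref{two} is at most $\eta n(1+\psi(K_{\min}))$.

For the first part, take any set $J$ of $k$ LTP events. By symmetry of ${\bf K}$, the definition of $b_K$, and the inequality $K_{cc}\ge b_K$,
\[
\sum_{s\in J}D_{c_s}(s)\ge\frac12\sum_{s,s'\in J}K_{c_sc_{s'}}+\frac12\sum_{s\in J}K_{c_sc_s}\ge b_K\frac{k(k+1)}2 .
\]
Sort the numbers $D_{c_s}(s)$ as $x_1\le x_2\le\cdots$. We have just shown that all partial sums of $kb_K-x_k$ are nonpositive. By convexity,
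\[
\sum_k\big[\psi(x_k)-\psi(kb_K)\big]\le\sum_k|\psi'(x_k)|\,(kb_K-x_k).
\]
The weights $|\psi'(x_k)|$ are nonincreasing, so summation by parts shows that the right side is nonpositive. Thus the first part of \eqref{two} is at most $\sum_{k\ge1}\psi(kb_K)$.
\end{proof}

\subsection*{Averaging over forecasts}

If the rule stops early, continue with decays of strength 0. Put $\Pi_0=1$ and
\[
Z_t=\int\frac{h_g(X_t)}{\Pi_t(g)}\,d\mu_t^{\otimes m}(g).
\]
We have $\Pi_t(g)=\Gamma_t(R_tg)\,\Pi_{t-1}(R_tg)$. Conditionally on the past and on the event chosen at time $t$, inequality \eqref{step} and Lemma~\ref{maps}(d) give
\[
\EE Z_t\le\int\frac{h_{R_tg}(X_{t-1})}{\Pi_{t-1}(R_tg)}\,d\mu_t^{\otimes m}(g)\le Z_{t-1}.
\]
So $Z_t$ is a nonnegative supermartingale under every rule. Initially,
\[
Z_0\le\prod_c\frac{e\,(T+1)\ln n}{\binom{n_c}{k_c}} .
\]

Suppose that $X_t=y$. The square $0<\alpha,\beta\le1/4n$ lies in $\Delta$ and has measure at least $1/16n^2$. On this square,
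\[
h_{\alpha,\beta}(y)=(1-\beta)^{k_c}(1-\alpha)^{n_c-k_c}\ge3/4 .
\]
By Lemma~\ref{gain}, $Z_t\ge G^{-1}(3/64n^2)^m$. The maximal inequality for nonnegative supermartingales now gives \eqref{visit}, because $64e/3<58$.

If targeted LTD is allowed, treat each such event as the mirror image of LTP, exchanging $\alpha$ with $\beta$ and $U_p$ with $V_p$. Neither map increases $\kappa/(\alpha+\kappa)$ or $\kappa/(\beta+\kappa)$. The proof of Lemma~\ref{gain} therefore bounds the LTP gains and the LTD gains separately by $G$. Hence $\Pi_t\le G^2$, and the rest is unchanged. \hfill$\Box$

\section*{Text S2 -- Rules that reach the limit}

We divide learning into a fixed number of \emph{sessions}, each storing an independent part of the message. A session consists of $N$ LTP events aimed within one compartment.

\begin{lemma}\label{code}
Fix $0<v<u\le1$ and let $N\to\infty$. Suppose that, with probability tending to 1, the silent fraction of the compartment is at most $u$ when the session begins and at least $v$ when all learning ends. Suppose that this holds however the targets are chosen among the silent synapses of the scheduled compartments. Then the session can store
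\[
N\ln\frac u{u-v}-O(\ln N)
\]
nats, with error probability tending to 0.
\end{lemma}

\begin{proof}
Put $w=(u-v)/(1-v)$, $L=\lfloor N/w\rfloor$ and $p=\PP(\Bin(L,u)=N)$. Since $N$ is a mode of $\Bin(L,w)$ and $1-w=(1-u)/(1-v)$,
\begin{equation}\label{tilt}
\frac p{(1-v)^L}=\Big(\frac u{u-v}\Big)^N\PP(\Bin(L,w)=N)\ge\frac1{L+1}\Big(\frac u{u-v}\Big)^N .
\end{equation}
A \emph{word} is a list of $L$ synapses drawn independently and uniformly from the compartment. Take $M=\lfloor p/(N^2(1-v)^L)\rfloor$ messages, and give each of them $\lceil N/p\rceil$ independent words.

The rule looks for a word of the true message with at most $N$ silent entries. It activates those entries, and spends any remaining events on arbitrary silent synapses of the compartment. The state at the start of the session is independent of the words. If its silent fraction is at most $u$, each word qualifies with probability at least $p$. The search then fails with probability at most $e^{-N}$.

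The decoder looks for a message having an entirely active word. Words of false messages are never consulted by the rule, so they are independent of the final state. If the final silent fraction is at least $v$, the probability that one of them is entirely active is at most $M\lceil N/p\rceil(1-v)^L\le2/N$.

By \eqref{tilt}, $\ln M$ is as claimed. Errors add over the sessions, and some fixed choice of all the words does at least as well as the average.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}(i)}

Fix a division into compartments as in Section 3.2, a number $\tau>0$ and an integer $J$. Let $\nu$ minimize $\nu^T{\bf K}\nu$. The first-order condition gives $({\bf K}\nu)_c=b_K$ whenever $\nu_c>0$. We use only these compartments. Run $J$ rounds, each containing one session of $N_c=\lceil\tau\nu_c/b_K\rceil$ events in every such compartment. The total number of events is $O(1/b)=o(n)$.

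Crosstalk can be generated by giving each synapse $j$ an independent exponential threshold of mean 1. The synapse becomes active when it is targeted, or when its accumulated dose $\sum_sB_{i_sj}$ exceeds the threshold, where $i_s$ is the target of event $s$. By \eqref{comp} and the choice of $\nu$, an untargeted synapse in a used compartment receives a dose between $\tau$ and $(1+\eta)\tau+o(1)$ per round, whatever the targets.

Each compartment contains a positive fraction of the $n$ synapses, and only $o(n)$ are targeted. Apply the law of large numbers to the thresholds. With probability tending to 1, the silent fraction is at most $e^{-j\tau}+o(1)$ after $j$ rounds, and at least $e^{-(1+\eta)J\tau}-o(1)$ at the end.

Apply Lemma~\ref{code} with $u$ and $v$ arbitrarily close to these values. Since $\ln(u/(u-v))=\psi(\ln(u/v))$ and $b_K\le b$, we can store any fixed fraction less than 1 of
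\[
\frac\tau b\sum_{j=0}^{J-1}\psi\big((1+\eta)J\tau-j\tau\big)
\]
nats. Let $\eta\to0$ by refining the compartments, then $J\to\infty$, then $\tau\to0$. The coefficient of $1/b$ tends to $\int_0^\infty\psi=\pi^2/6$. \hfill$\Box$

\subsection*{Proof of the lower bound in Corollary~\ref{graded}}

Use rounds of $\lceil\tau S/b\rceil$ events, and words consisting of $\lfloor L/S\rfloor$ whole synapses. The rule brings every synapse of the chosen word to full strength.

By the threshold argument, the empirical distribution of the number of silent units per synapse after $j$ rounds converges to $\Bin(S,e^{-j\tau})$. For $u>e^{-j\tau}$, or $u=1$, it is therefore stochastically dominated by $\Bin(S,u)$ with probability tending to 1. A random word then needs at most $N$ events with probability at least $p$. Likewise, for $v<e^{-J\tau}$, a false word is at full strength with probability at most $(1-v)^{L-S}$. This changes the error bound of Lemma~\ref{code} only by a constant factor. The preceding calculation now applies with $b/S$ in place of $b$. \hfill$\Box$

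\subsection*{Proof of Theorem~\ref{curve}}

\emph{Lower bound.} If every event is aimed at a silent synapse, the number $j$ of active synapses increases by $1+\Bin(n-j-1,1-e^{-b})$ per event, regardless of the targets. These increments have bounded variance. By the martingale maximal inequality and Gronwall's lemma, the active fraction after $\tau n$ events converges in probability to the solution of
\[
ds/d\tau=1+\sigma(1-s),\qquad s(0)=0,
\]
as long as $s<1$. Run until the time at which this solution equals $\rho<1$, and divide the run into many equal sessions. Lemma~\ref{code}, with $u$ close to $1-s$ and $v$ close to $1-\rho$, yields $n$ times a Riemann sum for $\int\ln((1-s)/(\rho-s))\,d\tau$. This is the integral in the theorem.

\medskip
\emph{Upper bound.} After the rule stops, continue LTP until all synapses are active. List the activations one at a time. Within an event, put the target first if it was silent, and call this activation \emph{aimed}. Follow it with the stray activations in uniformly random order. Let $Y_j$ be the set of the first $j$ synapses in the list. The rule's final state is one of the $Y_j$.

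Reveal the number of stray activations in each event before their positions. Each stray activation is then uniform among the currently silent synapses. Fix a set $y$ of size $k$, and for $j\le k$ put
\[
W_j={\bf 1}\{Y_j\subseteq y\}\Big/\binom{n-j}{k-j}.
\]
A stray activation preserves the conditional expectation of $W_j$. An aimed one multiplies $W_j$ by at most $(n-j)/(k-j)$. Dividing by the accumulated multipliers therefore gives a supermartingale. Put
\[
\Sigma_k=\sum_{j<k:\ \text{activation }j+1\text{ aimed}}\ln\frac{n-j}{k-j}.
\]
It follows that $\PP(Y_k=y,\ \Sigma_k\le\lambda\mid\Theta)\le e^\lambda/\binom nk$ for every $\lambda$. Summing over $y$ as in Text S1,
\begin{equation}\label{pure}
\PP(\text{success})\le(n+1)e^{\lambda-H}+\PP\big(\max_k\Sigma_k>\lambda\big).
\end{equation}

Cut the list into $1/\delta$ blocks of length $\delta n+O(1)$, and consider the block ending near $sn$. The gaps following its aimed activations stochastically dominate independent variables with mean $1+\sigma(1-s)+o(1)$ and bounded variance. By Chebyshev's inequality, the block contains at most
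\[
\frac{(\delta+o(1))\,n}{1+\sigma(1-s)}
\]
aimed activations, with probability tending to 1 uniformly over rules.

Suppose this holds for every block. Terms of $\Sigma_k$ with $k-j\le2\sqrt\delta\,n$ contribute $O(n\sqrt\delta\ln(1/\delta))$ in total. Elsewhere the summand varies by $O(\sqrt\delta)$ within a block. Comparing with the integral for $\rho=k/n$ gives
\[
\max_k\Sigma_k\le n\big[F(\sigma)+O(\sqrt\delta\ln(1/\delta))+o(1)\big].
\]
Since $\delta$ is arbitrary, \eqref{pure} shows that the success probability tends to 0 whenever $H/n$ exceeds $F(\sigma)$ by a fixed amount. \hfill$\Box$

\section*{Text S3 -- The steady state}

We prove Theorem~\ref{steady}. Write $x^{j\to1}$ and $x^{j\to0}$ for $x$ with coordinate $j$ set to 1 or 0. Let $P_j$ be the transition operator that changes coordinate $j$ from 0 to 1 with probability $b'$, and from 1 to 0 with probability $d$. One step sets the target to 1 and then applies $P=P_n\cdots P_1$. Each $P_j$ preserves the product measure $\mu$ of density $\rho$.

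\subsection*{Upper bound}

The function $\ell(\lambda)=-\ln(\rho+(1-\rho)e^{-\lambda})$ increases from $\ell(0)=0$ to $\ell(\infty)=\ln(1/\rho)$. Define $\lambda_0=\infty$, and define $\lambda_k>0$ by
\[
\ell(\lambda_k)+d\,\lambda_k=\ell(\lambda_{k-1}).
\]
Telescoping gives $\sum_{k\ge1}\lambda_k\le\ln(1/\rho)/d$.

Say that a function $\phi$ has \emph{slope at most $\lambda$ in $j$} if $\phi(x^{j\to1})\le\phi(x^{j\to0})+\lambda$ for all $x$. Put
\[
A_j^k\phi(x)=\max\big\{P_j\phi(x),\ P_j\phi(x^{j\to1})-\lambda_k\big\}.
\]
Then $A_j^k\phi$ has slope at most $\lambda_k$ in $j$. Slope bounds in the other coordinates are preserved, since they survive averages and maxima.

\begin{lemma}\label{site}
If $\phi$ has slope at most $\lambda_{k-1}$ in $j$, then $\int e^{A_j^k\phi}d\mu\le\int e^\phi d\mu$.
\end{lemma}

\begin{proof}
Fix the other coordinates, and subtract a constant so that $\phi(1)=0$ and $\phi(0)=-x$, with $x\le\lambda_{k-1}$. If $A_j^k\phi=P_j\phi$, the claim follows from Jensen's inequality and the invariance of $\mu$.

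Otherwise $P_j\phi(1)-P_j\phi(0)=(1-b'-d)x>\lambda_k$, so $x>\lambda_k$. The function $A_j^k\phi$ then takes the value $-d\,x$ at 1 and $-d\,x-\lambda_k$ at 0. Hence
\[
\ln\int e^{A_j^k\phi}d\mu=-d\,x-\ell(\lambda_k)\le-\ell(\lambda_{k-1})\le-\ell(x)=\ln\int e^\phi d\mu.\qedhere
\]
\end{proof}

Start from any real function $\phi_0$, and let $\phi_k=A_n^k\cdots A_1^k\phi_{k-1}$. By induction, $\phi_k$ has slope at most $\lambda_k$ in every coordinate, $\phi_k\ge P\phi_{k-1}$, and $\int e^{\phi_k}d\mu\le\int e^{\phi_0}d\mu$.

Let $\tilde X$ be a second neuron, started independently from $\mu$ and subjected to the same targets and hits as $X$. Condition on $\Theta$. If the next target is $i$, then
\[
\EE[\phi_{k-1}(\tilde X_{s+1})\mid\text{past}]=P\phi_{k-1}(\tilde X_s^{i\to1})\le\phi_k(\tilde X_s)+\lambda_k .
\]
Iterating, and then using Jensen's inequality,
\[
\EE\phi_0(\tilde X_t)\le\sum_{k=1}^t\lambda_k+\int\phi_t\,d\mu\le\frac{\ln(1/\rho)}d+\ln\int e^{\phi_0}d\mu .
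\]
Choose $\phi_0$ to be the logarithm of the density of the law of $\tilde X_t$ with respect to $\mu$. This shows that its relative entropy is at most $\ln(1/\rho)/d$.

The states $X_t$ and $\tilde X_t$ agree except with probability at most $n(1-d)^t$. Relative entropy with respect to $\mu$ is uniformly continuous on the laws on this finite state space. So the same bound holds for $X_t$ as $t\to\infty$, uniformly in $\Theta$. Its average over $\Theta$ bounds $I(\Theta;X_t)$. Finally, $\ln(1/\rho)=\ln(1+d/b')\le d/b'$.

\subsection*{Lower bound}

Fix a small $\delta>0$. Assign to each message an independent random set of $k=\lfloor(1-\delta)/d\rfloor$ synapses. The rule aims at the first silent member of the true set, or at its first member if none is silent. This defines an ergodic finite Markov chain, which we consider in its stationary state.

The number $W_t$ of silent members satisfies
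\[
W_{t+1}\le\max(W_t-1,0)+\Bin(k,d),
\]
with independent binomial terms. It is thus dominated by a queue with load at most $1-\delta$ and arrivals of bounded variance, whose stationary mean is $O(1/\delta)$. Hence $W_t\le\sqrt k$ with probability tending to 1.

The expected number of synapses that have been targeted since their last decay hit is at most $1/d=o(n)$. All other synapses agree with the process driven by crosstalk and decay alone. The active fraction is therefore at most $\rho+o(1)$ with probability tending to 1.

The decoder looks for a set with at most $\sqrt k$ silent members. A false set is independent of the state, and passes this test with probability at most
\[
\binom k{\lfloor\sqrt k\rfloor}(\rho+o(1))^{k-\sqrt k}=\rho^{(1+o(1))k}.
\]
A union bound allows $\ln M=(1-2\delta)\ln(1/\rho)/d$. Fixing a good choice of sets and letting $\delta\to0$ completes the proof. \hfill$\Box$

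\end{document}
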